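\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PRD}{\mathrm{PRD}}
\newcommand{\fpr}{\mathrm{fpr}}
\newcommand{\fnr}{\mathrm{fnr}}
\newcommand{\one}{\mathbf{1}}

\title{Precision and Recall for Generative Models\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of \citet{simon} that identifies the Precision-Recall (PR) curve of two arbitrary distributions with the weighted error rates of likelihood ratio classifiers. We compare every classifier directly with every admissible precision-recall pair, by an inequality that takes one line and involves no density. Fixing the pair shows that the likelihood ratio classifier is optimal. Fixing the classifier gives the condition that defines the Pareto front. The Neyman-Pearson argument, the Hahn decomposition theorem and the lattice property of measures are no longer needed. Randomized classifiers and both end points of the curve are covered.
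\end{abstract}

\section{Introduction}

A generative model $Q$ can differ from its target $P$ by producing implausible samples, or by missing plausible ones. PR curves measure these two defects separately. They are defined through the mixture components that $P$ and $Q$ share, but are commonly estimated by training a classifier to tell $P$ from $Q$. This note concerns the theorem that justifies the practice: the curve is traced by the weighted errors of likelihood ratio classifiers, and no other classifier has smaller weighted errors.

\paragraph{Previous Work}
\citet{sajjadi} introduced PR curves and parameterized them on finite spaces. \citet{simon} extended the parameterization to general spaces and found the link with classification. Their proof goes through the measure $\lambda P\wedge Q$ in three stages. Its maximality among the measures below $\lambda P$ and $Q$ determines the admissible pairs. A Hahn decomposition expresses its mass as an error rate. A quantitative Neyman-Pearson lemma, its mirror image and a discussion of three cases then handle the other classifiers. The passage from admissible pairs to the Pareto front is left to the reader.

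Later work relates the curve to divergence frontiers \citep{djolonga}, Lorenz curves \citep{siry} and $f$-divergences \citep{verine}, or studies its estimation \citep{sykes24,sykes25}. The last four of these papers quote the theorem, or its parameterization, from \citet{simon}. In addition, \citet{siry} correct the definition on the coordinate axes, and \citet{sykes24} clarify the extreme values.

\citet{siry} also observe that the precision is, up to normalization, a Bayes risk in the sense of DeGroot (see \citealp{liese}). The Neyman-Pearson stage can therefore be replaced by the textbook pointwise proof that the Bayes rule is optimal \citep[Chapter~2]{devroye}. This yields the shortest proof that we can assemble from the literature. It still treats classifiers, admissible pairs and the Pareto front by three separate arguments, where we use one.

Our ingredients are classical. The optimal common component is that of \citet{sajjadi} and \citet{simon}, and for $\lambda=1$ it is the one behind maximal couplings \citep{lindvall}. Our inequality is a weighted form of the principle that shared mass forces testing errors \citep{lecam}. Bounding a mixture weight by evaluating it on a test is standard in mixture proportion estimation \citep{scott}, and proving two objects optimal by matching their values is the weak duality argument of linear programming. Our contribution is to apply the inequality to \emph{all} admissible pairs, whatever their ratio, so that it settles every optimality claim at once.

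\paragraph{Contributions and outline}
Sections~\ref{sec:measure} and~\ref{sec:pr} fix the notation and definitions. Then:
\begin{itemize}
\item Section~\ref{sec:main} states the whole theorem, and derives it for $0<\lambda<\infty$ from one identity and one inequality;
\item Section~\ref{sec:ends} treats $\lambda\in\{0,\infty\}$ in the same way, and also determines the front under the uncorrected definition;
\item Section~\ref{sec:discussion} compares the proof with the earlier ones.
\end{itemize}

\section{Notions from measure theory}\label{sec:measure}

Let $P,Q$ be probability distributions on a measurable space $(\Omega,\mathcal A)$, and let $p,q\ge0$ be their densities with respect to $M=\frac12(P+Q)$. After a change on an $M$-null set, $p+q=2$ everywhere. These densities are needed to state the theorem, and we make no other use of the Radon-Nikodym theorem.

The minimum of two finite measures is $\nu\wedge\nu'=\frac12(\nu+\nu'-|\nu-\nu'|)$. If $\nu,\nu'$ have densities $g,h$, then $|\nu-\nu'|$ has density $|g-h|$, so $\nu\wedge\nu'$ has density $\min(g,h)$. The two quantities studied by \citet{simon} are thus
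\begin{equation}\label{eq:param}
\alpha_\lambda=(\lambda P\wedge Q)(\Omega)=\int\min(\lambda p,q)\,dM,
\qquad
\beta_\lambda=(P\wedge\tfrac1\lambda Q)(\Omega)=\int\min(p,\tfrac1\lambda q)\,dM .
\end{equation}
With the conventions $0\cdot\infty=0$, $1/0=\infty$ and $1/\infty=0$, the integrals define them for all $\lambda\in[0,\infty]$. In particular $\alpha_\infty=Q(p>0)$, $\beta_0=P(q>0)$ and $\alpha_0=\beta_\infty=0$.

\section{Precision-Recall set and curve}\label{sec:pr}

\begin{definition}\label{def:prd}
A \emph{witness} for $(\alpha,\beta)\in[0,\infty)^2$ is a probability distribution $\mu$, absolutely continuous with respect to both $P$ and $Q$, such that
\[
P\ge\beta\mu\quad\text{and}\quad Q\ge\alpha\mu .
\]
The set $\PRD(P,Q)$ of \emph{admissible} pairs consists of the origin and of all pairs that have a witness.
\end{definition}

Here $\alpha$ is the precision and $\beta$ the recall. When both are positive, absolute continuity is automatic and this is the definition of \citet{simon}. On the axes we follow the correction of \citet{siry}, and we include the origin as \citet{sajjadi} do. Corollary~\ref{cor:original} will show why a correction is necessary and what holds without it.

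\begin{definition}\label{def:front}
The \emph{PR curve} $\partial\PRD(P,Q)$ is the set of admissible pairs $(\alpha^*,\beta^*)$ such that every admissible $(\alpha,\beta)$ satisfies $\alpha\le\alpha^*$ or $\beta\le\beta^*$.
\end{definition}

We cover the quadrant $[0,\infty)^2$ by the rays $D_\lambda=\{\alpha=\lambda\beta\}$, for $0\le\lambda<\infty$, and $D_\infty=\{\beta=0\}$.

\section{Duality with binary classification}\label{sec:main}

Toss a fair coin $U$, and draw $Z$ from $P$ if $U=1$ and from $Q$ if $U=0$. A \emph{classifier} is a measurable map $f:\Omega\to[0,1]$, which guesses $U=1$ with probability $f(Z)$. Its type I and type II error rates are
\[
\fpr(f)=\int(1-f)\,dP,\qquad \fnr(f)=\int f\,dQ .
\]
Its estimates of precision and recall are
\[
a_\lambda(f)=\lambda\,\fpr(f)+\fnr(f),\qquad b_\lambda(f)=\fpr(f)+\tfrac1\lambda\,\fnr(f).
\]
The \emph{likelihood ratio classifier} is $f_\lambda=\one_{\{\lambda p\ge q\}}$.

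\begin{theorem}[\citealp{simon}]\label{thm:main}
For all distributions $P,Q$ and all $\lambda\in[0,\infty]$:
\begin{enumerate}
\item $a_\lambda(f_\lambda)=\alpha_\lambda$ and $b_\lambda(f_\lambda)=\beta_\lambda$;
\item every classifier $f$ satisfies $a_\lambda(f)\ge\alpha_\lambda$ and $b_\lambda(f)\ge\beta_\lambda$;
\item a pair $(\alpha,\beta)\in D_\lambda$ is admissible if and only if $\alpha\le\alpha_\lambda$ and $\beta\le\beta_\lambda$;
\item the ray $D_\lambda$ meets the PR curve exactly at $(\alpha_\lambda,\beta_\lambda)$.
\end{enumerate}
Consequently, $\partial\PRD(P,Q)=\{(\alpha_\lambda,\beta_\lambda):\lambda\in[0,\infty]\}$.
\end{theorem}

In the numbering of \citet{simon}, item 1 is Theorem 4, item 2 is Theorem 5 (which contains Lemma 1), and the rest is Theorem 3.

\begin{proof}[Proof for $0<\lambda<\infty$]
We have $\alpha_\lambda=\lambda\beta_\lambda$ and $a_\lambda=\lambda b_\lambda$, so in items 1 and 2 it is enough to treat the precision.

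\emph{The identity.} By the definition of $f_\lambda$,
\begin{equation}\label{eq:identity}
(1-f_\lambda)\,\lambda p+f_\lambda\,q=\min(\lambda p,q).
\end{equation}
Integrating gives item 1. If $\alpha_\lambda>0$, the distribution $\mu_\lambda$ with density $\min(\lambda p,q)/\alpha_\lambda$ satisfies $P\ge\beta_\lambda\mu_\lambda$ and $Q\ge\alpha_\lambda\mu_\lambda$. If $\alpha_\lambda=0$, then $(\alpha_\lambda,\beta_\lambda)$ is the origin. In both cases $(\alpha_\lambda,\beta_\lambda)$ and all pairs below it are admissible.

\emph{The inequality.} Let $f$ be any classifier and $(\alpha,\beta)$ any pair with a witness $\mu$. Put $t=\int f\,d\mu\in[0,1]$. Since $P\ge\beta\mu$ and $Q\ge\alpha\mu$,
\begin{equation}\label{eq:key}
\boxed{\;a_\lambda(f)\;\ge\;(1-t)\,\lambda\beta+t\,\alpha\;\ge\;\min(\alpha,\lambda\beta).\;}
\end{equation}
The bound $a_\lambda(f)\ge\min(\alpha,\lambda\beta)$ is trivial at the origin, so it holds for every admissible pair.

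Taking $(\alpha,\beta)=(\alpha_\lambda,\beta_\lambda)$ gives item 2.

Taking $f=f_\lambda$ shows that every admissible pair satisfies $\alpha\le\alpha_\lambda$ or $\beta\le\beta_\lambda$. By Definition~\ref{def:front}, this says that $(\alpha_\lambda,\beta_\lambda)$ lies on the PR curve. On $D_\lambda$ the two alternatives are equivalent, which completes item 3. Any other admissible point of $D_\lambda$ is therefore strictly below $(\alpha_\lambda,\beta_\lambda)$ in both coordinates, which completes item 4.
\end{proof}

\section{End points}\label{sec:ends}

On the axes, absolute continuity takes the place of the constraint whose weight vanishes.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\lambda\in\{0,\infty\}$]
We have $f_\infty=\one_{\{p>0\}}$ and $1-f_0=\one_{\{q>0\}}$. Exchanging $P$ with $Q$, $\alpha$ with $\beta$, and $f$ with $1-f$ thus reduces $\lambda=0$ to $\lambda=\infty$.

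Item 1 holds because $\fpr(f_\infty)=0$ and $\fnr(f_\infty)=\alpha_\infty$. The pairs $(\alpha,0)$ with $\alpha\le\alpha_\infty$ are admissible, with witness $Q(\,\cdot\mid p>0)$ when $\alpha_\infty>0$.

If $\fpr(f)=0$, then $\int f\,d\mu=1$ for every witness $\mu$, since $\mu\ll P$. Hence
\[
\fnr(f)\ge\alpha\qquad\text{whenever $\fpr(f)=0$ and $(\alpha,\beta)$ is admissible.}
\]
Taking $\alpha=\alpha_\infty$ gives item 2, since $a_\infty(f)=\infty$ when $\fpr(f)>0$, and since $\beta_\infty=0$. Taking $f=f_\infty$ shows that every admissible pair has $\alpha\le\alpha_\infty$. This completes item 3 and puts $(\alpha_\infty,0)$ on the PR curve.

Finally, let $0\le\alpha<\alpha_\infty$. By monotone convergence in \eqref{eq:param}, $\alpha_n>\alpha$ for some integer $n\ge1$, and then $\beta_n=\alpha_n/n>0$. So $(\alpha,0)$ is not on the PR curve, which completes item 4.
\end{proof}

\citet{simon} do not require witnesses to be absolutely continuous. As \citet{siry} noticed, this makes $(1,0)$ and $(0,1)$ always admissible. The exact effect on the curve is as follows.

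\begin{corollary}\label{cor:original}
If absolute continuity is dropped from Definition~\ref{def:prd}, the admissible pairs with $\alpha,\beta>0$ are unchanged, and the PR curve becomes
\[
\{(\alpha_\lambda,\beta_\lambda):\lambda\in[0,\infty]\}\;\cup\;\big((\alpha_\infty,1]\times\{0\}\big)\;\cup\;\big(\{0\}\times(\beta_0,1]\big).
\]
\end{corollary}

\begin{proof}
Only the axes are affected. The pair $(\alpha,0)$ is now admissible exactly when $\alpha\le1$ (take $\mu=Q$), and likewise for $(0,\beta)$. By item 3, the new pairs form the two displayed segments. A pair that strictly exceeds another in both coordinates lies off the axes, so it is an old pair. The old pairs therefore stay on or off the curve as before. The new ones are all on it, since every old pair has $\alpha\le\alpha_\infty$ and $\beta\le\beta_0$.
\end{proof}

Under the original definition, the parameterization thus gives the whole curve when $\alpha_\infty=\beta_0=1$, and otherwise misses exactly these segments.

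\section{Discussion and future work}\label{sec:discussion}

For $0<\lambda<\infty$, the proof amounts to the equality
\[
\max_{(\alpha,\beta)\in\PRD(P,Q)}\min(\alpha,\lambda\beta)\;=\;\alpha_\lambda\;=\;\min_f a_\lambda(f).
\]
Inequality \eqref{eq:key} bounds the left side by the right side, and identity \eqref{eq:identity} shows that they meet.

\paragraph{Discussion}
The theorem makes three optimality claims. The table shows how each is obtained in the original proof, in that proof shortened and completed by standard arguments, and here.

\begin{center}\small
\begin{tabular}{p{3.4cm}p{4.1cm}p{3.9cm}p{2.7cm}}
\toprule
Claim & \citet{simon} & With standard shortcuts & Here\\
\midrule
No classifier beats $f_\lambda$ & Neyman-Pearson lemma, its mirror image, three cases & Pointwise optimality of the Bayes rule & \eqref{eq:key} at $(\alpha_\lambda,\beta_\lambda)$\\
\addlinespace
$(\alpha_\lambda,\beta_\lambda)$ is maximal on its ray & Lattice property of $\wedge$ & Lattice property of $\wedge$, or a density for the witness & \eqref{eq:key} at $f_\lambda$\\
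\addlinespace
No pair on another ray strictly exceeds it & Left to the reader & Monotonicity in $\lambda$ and comparison of rays & The same instance of \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{center}

The proof also explains why one classifier solves both problems. Give $U=1$ the prior odds $\lambda:1$. The left side of \eqref{eq:identity} is then proportional to the density of the samples that $f_\lambda$ gets wrong. When $\alpha_\lambda>0$, the optimal witness $\mu_\lambda$ is therefore the law of a misclassified sample.

\paragraph{Perspectives}
Any classifier bounds $\alpha_\lambda$ from above, and any witness bounds it from below. Classifier-based estimators use the first bound. We leave open whether the mistakes of a trained classifier can, under regularity assumptions, supply an approximate witness and hence a useful lower bound.

\end{document}
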